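# Sample Complexity of Global Policy Search for Non-Markovian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kar et al. (2026) proved that policy gradient reaches a stationary point over Agent State-Markov (ASM) policies in any non-Markovian decision process (NMDP), and asked when global optimality can be guaranteed. We determine what a global guarantee costs in the discounted setting. Consider $N$ agent states, effective horizon $H$, and a time-homogeneous environment with $n$ latent states. For large $n$ and $H$, the minimax number of episodes needed to compete with the best stationary ASM policy to accuracy $\epsilon$ is

$$
\frac{1}{\epsilon^2}\Big[n\log\Big(1+\frac{\sqrt H}{n}\Big)\Big]^{D},\qquad D=N(N-1)(|\mathcal A||\mathcal O|-1)+N(|\mathcal A|-1),
$$

up to a power of $\log(1/\epsilon)$ and factors depending only on $N,|\mathcal A|,|\mathcal O|$. For general NMDPs it is $\Theta(H^{D/2}/\epsilon^2)$, with no logarithmic gap. The lower bound holds for every algorithm, even when the reward function is known and some ASM policy is nearly optimal among all history-dependent policies.

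## 1 Introduction

When observations and rewards depend on the whole past, an agent must decide both how to act and what to remember. An ASM policy makes these decisions with two stochastic kernels. One updates a finite agent state, and the other draws an action from that state.

Kar et al. (2026) train both kernels on the reward alone. Their algorithm, ASMPG, finds an approximate stationary point using a number of episodes that is polynomial in the horizon. The degree of the polynomial does not depend on the size of the agent state, and nothing is assumed about the environment beyond bounded rewards. They leave global optimality and actor-critic variants as future work.

One might hope for a global guarantee of the same kind. A stationary ASM policy has a fixed number of parameters, however long the horizon is. The best *deterministic* one can even be found at a cost independent of the horizon, by trying them all. We show that no such guarantee is possible for stochastic ASM policies, and we identify the best guarantee that is.

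### 1.1 Main contributions

**A lower bound for every algorithm.** We construct environments that measure $D$ separate features of the agent's behavior. Each feature has about $n\log(1+\sqrt H/n)$ distinguishable values, and extra reward is available only when all of them match a hidden target (Theorem 1).

**A matching upper bound.** We give an algorithm with the same dependence on $n$ and $H$ (Theorem 2). The exponent $D$ is smaller than the number of policy parameters by exactly $N(N-1)$.

**The price of learning the agent state dynamics.** For fixed dynamics, the exponent is at most $N(|\mathcal A|-1)$. Optimizing stochastic dynamics jointly with the control policy raises it from linear to quadratic in $N$.

### 1.2 Related work

Competing with a policy class in an arbitrary environment is known as agnostic policy search. Importance sampling solves it at a cost exponential in the horizon (Kearns et al., 1999), and has been applied to finite-state controllers (Peshkin and Shelton, 2002). The standard lower bounds use deterministic policies (Krishnamurthy et al., 2016; Jia et al., 2023), and Jia et al. list stochastic classes as an open direction. For fixed $N,|\mathcal A|,|\mathcal O|$ there are finitely many deterministic stationary ASM policies, so these bounds cannot grow with $n$ or $H$. Sekhari et al. (2021) obtain a horizon exponent governed by the rank of the environment, whereas ours is governed by the policy class.

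The closest upper bounds measure the overlap between the trajectory laws of different policies (McMahan and Streeter, 2009; Papini et al., 2019; Eldowa et al., 2024). One such measure is the Shtarkov sum, which for regular $d$-parameter sources of length $H$ grows as $H^{d/2}$ (Shtarkov, 1987; Rissanen, 1996). This suggests the form of our result for general NMDPs. It does not determine the exponent for ASM policies, whose parameters are not identifiable, and it does not capture the dependence on $n$. Work on stochastic controllers has addressed computational hardness (Vlassis et al., 2012) and the algebraic form of the objective (Müller and Montúfar, 2022). We know of no earlier matching sample complexity bounds for this class.

Our proofs borrow counter-based testing (Hellman and Cover, 1970), entrywise perturbation of Markov chains (O'Cinneide, 1993), minimal linear realizations (Schützenberger, 1961), barycentric spanners (Awerbuch and Kleinberg, 2008), and median elimination (Even-Dar et al., 2006).

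**Notation.** The sets $\mathcal S,\mathcal A,\mathcal O$ are finite, with $N=|\mathcal S|\ge1$ and $|\mathcal A|,|\mathcal O|\ge2$. We put $B=N|\mathcal A||\mathcal O|$ and $\operatorname{osc}f=\max f-\min f$. The constants $C$, and those implicit in $\Theta(\cdot)$, depend only on $N,|\mathcal A|,|\mathcal O|$.

## 2 Global policy search in discounted NMDPs

### 2.1 Environments and ASM policies

Fix $\gamma\in(0,1)$ and let $H=1/(1-\gamma)$. Rewards lie in $[-1,1]$. We consider two kinds of environment.

- $\mathfrak E_\infty$ is the class of NMDPs. Here $O_{t+1}\sim p_t(\cdot\mid O_{1:t},A_{1:t})$ and $R_t=r_t(O_{1:t},A_{1:t})$.
- $\mathfrak E_n$ is the class of time-homogeneous POMDPs with at most $n$ latent states. Here $O_t\sim\omega(\cdot\mid X_t)$, $R_t=r(X_t,A_t)$ and $X_{t+1}\sim P(\cdot\mid X_t,A_t)$.

A stationary ASM policy starts from a fixed pair $(s_0,a_0)$ and draws

$$
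S_t\sim\nu(\cdot\mid S_{t-1},A_{t-1},O_t),\qquad A_t\sim\phi(\cdot\mid S_t).
$$

Let $\Pi_N$ be the set of these policies. It has $d=N(N-1)|\mathcal A||\mathcal O|+N(|\mathcal A|-1)$ free parameters. The normalized value of a policy is

$$
V(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge1}\gamma^{t-1}R_t .
$$

A learner runs $K$ episodes, each from the initial distribution. It may choose actions using everything it has seen, and it may watch the observations and rewards of an episode indefinitely. It then outputs a policy $\hat\pi$, which may be history-dependent. Let $K^\star(n,H,\epsilon)$ be the least $K$ for which some learner achieves

$$
V(\hat\pi)\ge\sup_{\pi\in\Pi_N}V(\pi)-\epsilon
$$

with probability at least $2/3$ in every environment of $\mathfrak E_n$.

### 2.2 Sample complexity guarantees

Define

$$
D=d-N(N-1),\qquad \Lambda=n\log\big(1+\sqrt H/n\big),
$$

with $\Lambda=\sqrt H$ when $n=\infty$.

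**Theorem 1 (Lower bound).** *Let $n\in\mathbb N\cup\{\infty\}$, $0<\epsilon\le1/8$ and $\min\{n,\sqrt H\}\ge B^{40}$. Then*

$$
K^\star(n,H,\epsilon)\ge\frac1{\epsilon^2}\Big(\frac{\Lambda}{B^{40}}\Big)^{D}.
$$

*The bound holds even on environments in which $R_t=\mathbf 1\{O_t=1\}$ and some policy in $\Pi_N$ is within $\epsilon/5$ of the history-dependent optimum.*

**Theorem 2 (Upper bound).** *For all $n\in\mathbb N\cup\{\infty\}$, $H>1$ and $0<\epsilon<1$,*

$$
K^\star(n,H,\epsilon)\le\frac{C\Lambda^D}{\epsilon^2}\log^{d+1}\frac e\epsilon .
$$

*The logarithmic factor can be omitted when $n\ge\sqrt H$. The learner plays and outputs only policies in $\Pi_N$.*

The proofs are in Appendices A and B. In the range of Theorem 1, the two bounds give the following rates.

| Environments | Minimax number of episodes |
|---|---|
| All NMDPs, or $n\ge\sqrt H$ | $\Theta(H^{D/2}/\epsilon^2)$ |
| $n\le\sqrt H$, with $\epsilon=1/8$ | $\Theta\big(n^D\log^D(eH/n^2)\big)$ |

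For example, two agent states, two actions and two observations give $\Theta(H^4/\epsilon^2)$ over NMDPs. The second row shows that the cost grows as $(\log H)^D$ even when the number of latent states is fixed.

**Remark 1.** ASMPG is a learner in the above sense. So is any actor-critic variant, and any method that learns its agent state by prediction. Taking $n=\lceil\sqrt H\rceil$ shows that none of them has a global guarantee of the form $F(N,|\mathcal A|,|\mathcal O|)\cdot(nH/\epsilon)^k$ with an absolute exponent $k$, whatever the function $F$.

**Remark 2.** Suppose $\nu$ is fixed, as in Dong et al. (2022), or ranges over the finitely many deterministic dynamics. Then Theorem 2 holds with $N(|\mathcal A|-1)$ in place of $D$ (Appendix B.3). The remaining factor $\Lambda^{N(N-1)(|\mathcal A||\mathcal O|-1)}$ in Theorem 1 is therefore due to learning stochastic dynamics.

## 3 The hard environments

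The environment cannot see the agent state. We first show that it can still measure $D$ independent features of a suitable ASM policy, each over many orders of magnitude.

### 3.1 Probing the agent state

Identify $\mathcal S$ with $\mathbb Z_N=\{0,\dots,N-1\}$, and label two of the actions and two of the observations $1$ and $2$. The *regular action* of state $s$ is $a(s)=2$ if $s=0$, and $a(s)=1$ otherwise. Let $\mathcal J$ be the set of quadruples $j=(s,a,o,s')$ of the following types, each with an exponent $e_j$.

| Type | Conditions | $e_j$ | Number |
|---|---|---|---|
| (i) | $a=a(s),\ o\ne1,\ s'\ne0$ | 1 | $N(N-1)(\lvert\mathcal O\rvert-1)$ |
| (ii) | $a\ne a(s),\ o=1,\ s'=0$ | 5 | $N(\lvert\mathcal A\rvert-1)$ |
| (iii) | $a\ne a(s),\ s'\ne0$ | 7 | $N(N-1)(\lvert\mathcal A\rvert-1)\lvert\mathcal O\rvert$ |

The last column sums to $D$.

A *letter* is a pair $(A_t,O_{t+1})$. Write $c(u,k)$ for the word

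$$
(a(u),1)\,(a(u+1),1)\cdots(a(u+k-1),1).
$$

The *probe* of $j=(s,a,o,s')$ is the word

$$
(*,2)\;\;c(0,2N+s)\;\;(a,o)\;\;c(s',N),
$$

where $*$ matches any action. Its length is at most $5N$. In a *$j$-block*, the environment emits the observations of this word regardless of the actions. The block is a *hit* if the actions also match.

Given an ASM policy, let $g_j(u)$ be the probability of a hit when the block starts in agent state $u$. Let $Q_j$ be the transition matrix of the agent state over one block. For $0<\eta\le1/(100N|\mathcal A|)$, put

$$
Z=\prod_{j\in\mathcal J}\big[2\eta^{e_j+1},\ \eta^{e_j}/2\big].
$$

**Lemma 3 (Prescribed hit frequencies).** *For every $z\in Z$ there is a policy $\pi^z\in\Pi_N$ such that, for all $j\in\mathcal J$:*

1. *$\operatorname{osc}(Q_jf)\le\frac12\operatorname{osc}f$ for every $f:\mathcal S\to\mathbb R$;*
2. *the mean of $g_j$ under the stationary law of $Q_j$ is $z_j$;*
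3. *$g_j\le4z_j$.*

### 3.2 Environment description

Let $\kappa=1000D$, $\beta=\eta^8$ and $p=\kappa/m^2$, where $\eta$ and the integer $m$ satisfy

$$
\eta\le\frac1{100N|\mathcal A|},\qquad m\ge300\kappa^2,\qquad 250DNm\le n,\qquad \frac{Nm^2}{H}\le\beta. \tag{1}
$$

For $z\in Z$, the environment $E_z$ has reward $\mathbf 1\{O_t=1\}$ and starts with $O_1=1$. It runs one *phase* for each $j\in\mathcal J$, in a fixed order. Phase $j$ is a sequence of $j$-blocks, governed by independent coins as follows.

**Clock.** After each block, a *tick* occurs with probability $\beta$. Each tick is *marked* with probability $p$. The phase ends at its second marked tick.

**Hidden test.** Each hit is *retained* with probability $\beta/z_j$. A counter, updated after each block, holds the number of retained hits minus the number of ticks in the phase. The phase is *passed* if the counter stays in $[-m,m]$ and at least one hit is retained. Failure does not affect the clock or the observations during the phases.

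**Payoff.** Suppose the phases take $\tau$ letters in total. The environment then draws a bit $\zeta$, with mean $\frac12+2\epsilon$ if all phases were passed and $\frac12$ otherwise. From time $\tau+2$ on, it always emits observation $1$ if $\zeta=1$, and observation $2$ if $\zeta=0$.

The latent state consists of the phase, the position in the block, the counter (frozen after a failure), and four bits. The bits record whether the block matches so far, whether the phase has had a marked tick, whether it has had a retained hit, and whether any failure has occurred. Four further states implement the payoff. The total is at most

$$
16D\cdot5N(2m+1)+4\le250DNm\le n.
$$

Thus $E_z\in\mathfrak E_n$. Since its reward depends only on the observation, $E_z$ is also an NMDP.

The *record* of an episode consists of its observations and actions through time $\tau+1$, together with all ticks and marks. Under any policy, the law of the record does not depend on $z$. Let $q_z$ be the conditional probability, given the record, that all phases are passed in $E_z$. The value in $E_z$ is

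$$
V_z(\pi)=v_0+2\epsilon\,\mathbb E_\pi[\gamma^{\tau+1}q_z], \tag{2}
$$

where $v_0$ depends on neither $\pi$ nor $z$.

**Lemma 4 (The target policy passes).** *For every $z\in Z$, $\mathbb E_{\pi^z}[\gamma^{\tau+1}q_z]\ge0.9$.*

Let $L=\log(1/(4\eta))$, and let $\lambda$ be the probability measure on $Z$ with density $\prod_j(Lz_j)^{-1}$.

**Lemma 5 (No policy passes many tests).** *Every history-dependent policy $\pi$, even one that sees the ticks and marks, satisfies*

$$
\int\mathbb E_\pi[q_z]\,\lambda(dz)\le\delta_0:=\Big(\frac{18\kappa^2}{mL}\Big)^D .
$$

## 4 A matching algorithm

We generate each row of $\nu$ and $\phi$ by flipping coins in sequence. The outcome is the index of the first head, or the last outcome if there is no head. This uses $d$ coins in all, each flipped at most once per time step. The biases $\theta\in[0,1]^d$ parameterize all of $\Pi_N$ polynomially, and we write $V(\theta)$ for the value.

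The first lemma reduces the dimension of the search from $d$ to $D$.

**Lemma 6 (A $D$-dimensional set of representatives).** *Let $R=N|\mathcal O|$. There is a semialgebraic set $\Sigma\subseteq([0,1]^d)^R$ of dimension at most $D$, depending only on $N,|\mathcal A|,|\mathcal O|$, with the following property. Every $\theta$ can be assigned a tuple $(\theta^1,\dots,\theta^R)\in\Sigma$ and coefficients $c_i\in[-2,2]$ such that, in every environment,*

$$
V(\theta)=\sum_{i=1}^Rc_iV(\theta^i).
$$

The second lemma gives the resolution needed in each coordinate. Put $U(\epsilon)=\epsilon^{-2}$ if $n\ge\sqrt H$, and $U(\epsilon)=\epsilon^{-2}\log^{d+1}(e/\epsilon)$ otherwise.

**Lemma 7 (Local estimation).** *There is a partition of $[0,1]$ into at most $C\Lambda$ intervals with the following property. In any environment of $\mathfrak E_n$, and on any product of $d$ of these intervals, $V$ can be estimated with uniform error at most $\epsilon$, with probability at least $1-\delta$, from $CU(\epsilon)\log(e/\delta)$ episodes.*

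The partition induces a grid on $([0,1]^d)^R$. Put two policies in the same *class* if their assigned tuples lie in the same grid cell. Applying Lemma 7 to the $R$ factors of that cell estimates $V$ uniformly on the class, again with $CU(\epsilon)\log(e/\delta)$ episodes.

**Algorithm 1 (Elimination over ASM policy classes).**

1. Start with all classes.
2. In round $l=1,2,\dots$, while more than one class remains:
   - estimate the supremum of $V$ on each class, with accuracy $\epsilon_l=\frac{\epsilon}{16}(\frac34)^{l-1}$ and failure probability $\delta_l=2^{-l}/20$;
   - keep the better half of the classes, rounding up.
3. Estimate $V$ on the last class, with accuracy $\epsilon/8$ and failure probability $1/10$. Output a policy whose estimate is within $\epsilon/4$ of the estimated supremum.

## 5 Conclusion

Stationarity for ASM policies costs a fixed power of the horizon. Global optimality costs $H^{D/2}$ in general NMDPs, and $(n\log(1+\sqrt H/n))^D$ with $n$ latent states. A substantially better guarantee therefore needs more than a small latent state space and the existence of a good ASM policy.

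Three limitations remain. A power of $\log(1/\epsilon)$ separates the bounds when $n<\sqrt H$. The constant in Theorem 2 is not explicit, and we make no claim about running time. Finally, the lower bound does not cover the assumption that $N$ agent states suffice for an ideal agent state dynamics in the sense of Kar et al.

## A Results related to the lower bound

### A.1 Hit frequencies

**Proof of Lemma 3.** For $x$ in the box $X=\prod_j[\eta^{e_j+1},\eta^{e_j}]$, define a policy as follows.

- For $a\ne a(s)$, set $\phi(a\mid s)=x_{(s,a,1,0)}$. The remaining mass goes to $a(s)$.
- Set $\nu(s+1\mid s,a(s),1)=1$.
- In every other row, set $\nu(s'\mid s,a,o)=x_{(s,a,o,s')}/\phi(a\mid s)$ for $s'\ne0$. The remaining mass goes to $0$.

Each ratio in the last item is at most $2\eta$, so those rows give state $0$ mass at least $1-2N\eta\ge0.99$. It follows that

$$
0.99\,x_j\le\phi(a\mid s)\,\nu(s'\mid s,a,o)\le x_j\qquad\text{for all } j=(s,a,o,s')\in\mathcal J. \tag{3}
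$$

The first letter of a block has observation $2$. It therefore sends every state to $0$ with probability at least $0.99$, which proves part 1. In particular, $Q_j$ has a unique stationary law, and this law is continuous in $x$.

Call an action $A_t\ne a(S_t)$ a *slip*. Given the past, each action is a slip with probability at most $|\mathcal A|\eta^5$. Hence a block has at least $k$ slips with probability at most $(5N|\mathcal A|\eta^5)^k\le\eta^{4k}$. We claim that

$$
x_j/2\le g_j(u)\le2x_j\qquad\text{for all }u. \tag{4}
$$

For the lower bound, a hit occurs if the first letter leads to state $0$, neither cyclic word contains a slip, and the middle letter uses action $a$ to move from $s$ to $s'$. By (3), this has probability at least $0.99^3x_j$.

For the upper bound, hits whose middle letter moves from $s$ to $s'$ have probability at most $x_j$. To handle the other hits, note that if $N$ consecutive letters spell $c(v,N)$ without a slip, then they start in state $v$. Indeed, the state advances by one at each letter, and the position of action $2$ identifies it. There are two cases.

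- *The state before the middle letter is not $s$.* Then each window of $N$ letters in $c(0,2N+s)$ contains a slip. Otherwise the state would agree with the index of the word in that window, would continue to agree because all later actions match, and would arrive at $s$. There are two disjoint windows, so there are at least two slips.
- *The state before it is $s$, but the state after it is not $s'$.* Then $c(s',N)$ contains a slip. For types (ii) and (iii), the middle action is a second slip.

The other hits therefore have probability at most $\eta^4\le x_j$ for type (i), and at most $\eta^8\le x_j$ for types (ii) and (iii). This proves (4).

Let $f_j(x)\in[x_j/2,2x_j]$ be the stationary mean of $g_j$. For $z\in Z$, the continuous map $x\mapsto(z_jx_j/f_j(x))_j$ sends $X$ into $\prod_j[z_j/2,2z_j]\subseteq X$. By Brouwer's theorem it has a fixed point. At that point $f_j(x)=z_j$ and $g_j\le2x_j\le4z_j$ for all $j$. ∎

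### A.2 Properties of the test

The number $b$ of ticks in a phase is the sum of two independent geometric variables on $\{1,2,\dots\}$ with parameter $p$. Thus $\mathbb P(b=k)=(k-1)p^2(1-p)^{k-2}$, and

$$
\mathbb E[1/b]\le p,\qquad \mathbb P(b\le k)\le(kp)^2. \tag{5}
$$

The expected number of blocks in a phase is $2/(p\beta)$.

**Proof of Lemma 4.** Fix a phase $j$ and let $w=\beta/z_j$. By Lemma 3, the function $h=\sum_{i\ge0}(Q_j^ig_j-z_j)$ is well defined and satisfies

$$
Q_jh-h=z_j-g_j,\qquad w\operatorname{osc}h\le8\beta\le1,\qquad wg_j\le4\beta.
$$

Let $\sigma_i$ be the agent state at the start of block $i$. Let $Y_i$ be the number of retained hits minus the number of ticks in the first $i$ blocks. The conditional mean of $Y_i-Y_{i-1}$ is $w(g_j(\sigma_i)-z_j)$. Therefore

$$
M_i=Y_i+w\big(h(\sigma_{i+1})-h(\sigma_1)\big)
$$

is a martingale. Its increments have conditional second moment at most $3(4\beta+\beta+64\beta^2)\le18\beta$.

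If $|Y_i|\ge m+1$, then $|M_i|\ge m$. Apply Doob's inequality to the martingale stopped at the end of the phase. The counter leaves $[-m,m]$ with probability at most

$$
\frac{18\beta}{m^2}\cdot\frac2{p\beta}=\frac{36}\kappa .
$$

If the counter stays inside and $b>m$, then some hit was retained. By (5) and (1), $\mathbb P(b\le m)\le\kappa^2/m^2\le1/\kappa$. So all phases are passed with probability at least $1-37D/\kappa=0.963$.

Finally, (1) gives

$$
\mathbb E\tau\le\frac{10ND}{p\beta}=\frac{Nm^2}{100\beta}\le \frac H{100},
$$

and also $H\ge100$. Thus $\mathbb E[1-\gamma^{\tau+1}]\le\mathbb E[\tau+1]/H\le0.02$, and the claim follows. ∎

**Proof of Lemma 5.** Condition on the record, and suppose phase $j$ has $y_j$ hits and $b_j$ ticks. The retention coins are independent of the record, so

$$
q_z\le\prod_j\ \sum_{k\ge1,\ |k-b_j|\le m}\mathbb P\big(\mathrm{Bin}(y_j,\beta/z_j)=k\big).
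$$

For $1\le k\le y$, the beta integral gives

$$
\int_0^1\binom ykw^k(1-w)^{y-k}\,\frac{dw}w=\frac1k .
$$

The right side does not depend on $y$, which is the only quantity the policy controls. Substituting $w=\beta/z_j$, we obtain

$$
\int q_z\,\lambda(dz)\le\prod_j\frac{\psi(b_j)}L,\qquad \psi(b)=\sum_{k\ge1,\ |k-b|\le m}\frac1k .
$$

We have $\psi(b)\le3m$ always, and $\psi(b)\le6m/b$ when $b\ge2m$. By (5),

$$
\mathbb E\psi(b)\le6mp+12m^3p^2\le18\kappa^2/m.
$$

Under every policy the $b_j$ are independent copies of $b$. Taking expectations proves the lemma. ∎

### A.3 Proof of Theorem 1

Assume (1) for the moment. Since $L\ge1$, we have $\delta_0\le1/15$. By (2) and Lemma 4, $V_z(\pi^z)\ge v_0+1.8\epsilon$, while no policy has value above $v_0+2\epsilon$. This proves the near-optimality assertion. It also shows that a successful output in $E_z$ must satisfy

$$
\mathbb E_{\hat\pi}[q_z]\ge0.4. \tag{6}
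$$

Reveal all ticks and marks to the learner. Let $\mathbb P_z$ be the law of its data and output in $E_z$. Let $\mathbb P_0$ be the corresponding law when $\zeta$ is always a fair bit.

Given the past, these experiments differ only in the conditional mean of $\zeta$, which is $\frac12+2\epsilon q_z$ or $\frac12$. The Kullback–Leibler divergence from the fair bit to the biased bit is

$$
-\tfrac12\log(1-16\epsilon^2q_z^2)\le16\epsilon^2q_z.
$$

Apply the chain rule, and then Lemma 5 to the policy used in each episode under $\mathbb P_0$. This gives

$$
\int\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_z)\,\lambda(dz)\le16\epsilon^2K\delta_0 .
$$

Under $\mathbb P_0$ the output does not depend on $z$. By Lemma 5 and Markov's inequality, (6) has probability at most $2.5\delta_0\le1/6$ under $\lambda\otimes\mathbb P_0$. Pinsker's and Jensen's inequalities now yield

$$
\frac23\le\frac16+\sqrt{8\epsilon^2K\delta_0},\qquad\text{so}\qquad K\ge\frac1{32\epsilon^2}\Big(\frac{mL}{18\kappa^2}\Big)^D. \tag{7}
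$$

It remains to choose the parameters. Let $\bar n=\min\{n,\sqrt H\}$ and set

$$
m=\lfloor\bar n/B^{20}\rfloor,\qquad \eta=(N/B^{40})^{1/8}\,(\bar n/\sqrt H)^{1/4}.
$$

Using $B\ge4$, $D\le B^2/4$ and $\bar n\ge B^{40}$, we have

$$
\eta\le B^{-4}\le\frac1{100N|\mathcal A|},\qquad m\ge B^{20}\ge300\kappa^2,\qquad 250DN\le B^{20},\qquad \eta^8=\frac{N\bar n^2}{B^{40}H}.
$$

These imply (1). Moreover, $L\ge1+\frac14\log(\sqrt H/\bar n)$ and $\Lambda\le\bar n\,(1+\log(\sqrt H/\bar n))$. Hence $mL\ge\Lambda/(8B^{20})$. Since $32\cdot8\cdot18\kappa^2\le B^{20}$, the theorem follows from (7). ∎

## B Results related to the upper bound

We use four published facts.

**(F1)** A semialgebraic family of nonempty sets has a semialgebraic selection. Semialgebraic maps do not increase dimension, and a semialgebraic set has the same dimension as its Zariski closure (van den Dries, 1998; Bochnak et al., 1998).

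**(F2)** On a fixed real algebraic set of dimension at most $D$, any $s\ge1$ affine functions realize $O(s^D)$ sign vectors, with a constant depending only on the set (Basu et al., 2005).

**(F3)** In a finite Markov chain with one closed class, the stationary probability of a state is proportional to the total weight of the spanning trees directed toward it. The weight of a tree is the product of its transition probabilities, and the total over all roots is positive (the Markov chain tree theorem; Leighton and Rivest, 1986).

**(F4)** Polynomial interpolation at $k+1$ Chebyshev nodes has operator norm $\ell_k\le1+\frac2\pi\log(k+1)$ in the supremum norm (Rivlin, 1974).

### B.1 Representatives

**Proof of Lemma 6.** For a letter $y=(a,o)$, define the matrix $M_y(s,s')=\phi(a\mid s)\nu(s'\mid s,a,o)$. For a word $w$, let $M_w$ be the corresponding product. Let $\alpha_o$ be the row vector $\nu(\cdot\mid s_0,a_0,o)$.

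When fed $o_{1:t}$, the policy outputs $a_{1:t}$ with probability

$$
P_\theta(o_{1:t},a_{1:t})=\alpha_{o_1}M_w\mathbf 1,\qquad w=(a_1,o_2)\cdots(a_{t-1},o_t)(a_t,1).
$$

In every environment, $\mathbb E R_t$ is linear in $P_\theta$. It therefore suffices to obtain $P_\theta=\sum_ic_iP_{\theta^i}$.

*Canonical coordinates.* Let $W=\operatorname{span}\{M_w\mathbf 1\}$, where $w$ ranges over all words including the empty one, and let $r=\dim W\le N$. Call a pair $(y,k)$, consisting of a letter and an index $k\le r$, *free* if either $k\ge2$, or $k=1$ and $y=(a,1)$ with $a\ne1$. There are $(r-1)|\mathcal A||\mathcal O|+|\mathcal A|-1$ free pairs.

Put $b_1=\mathbf 1$. The vector $M_{(a,o)}b_1=\phi(a\mid\cdot)$ does not depend on $o$, and these vectors sum over $a$ to $b_1$. So each $M_yb_1$ is a fixed linear combination of $b_1$ and the vectors given by free pairs.

We can therefore complete $b_1$ greedily to a basis of $W$, with $b_i=M_{y_i}b_{k_i}$, where $k_i<i$ and the pairs $(y_i,k_i)$ are free and distinct. There are finitely many possible lists of such pairs. Partition $[0,1]^d$ into semialgebraic pieces according to the first list that works, and fix one piece.

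Let $\tilde M_y$ be the matrix of $M_y|_W$ in this basis. The columns indexed by the $r-1$ chosen pairs are prescribed unit vectors. The columns indexed by non-free pairs are determined by the free ones. Thus all the matrices $\tilde M_y$ are determined by a semialgebraic map $\chi(\theta)$ with

$$
r\big[(r-1)(|\mathcal A||\mathcal O|-1)+|\mathcal A|-1\big]\le D
$$

real coordinates.

*Initial conditions.* Let $\xi(\theta)=(\alpha_ob_i)_{o,i}\in[0,1]^{r|\mathcal O|}$. Then

$$
P_\theta(o_{1:t},a_{1:t})=\sum_i\xi_{o_1,i}(\theta)\,(\tilde M_w)_{i1}.
$$

On each fiber $F$ of $\chi$, the function $P_\theta$ is therefore a fixed linear function of $\xi(\theta)$.

The bounded set $\xi(F)$ spans a space of dimension at most $R$. Choose a basis of that space from $\xi(F)$ whose absolute determinant is at least half the supremum. By Cramer's rule, every point of $\xi(F)$ has coefficients in $[-2,2]$ in this basis. Padding by repetition gives a tuple in $F^R$ that represents every policy of $F$.

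The property that $\xi(\theta^1),\dots,\xi(\theta^R)$ represent all of $\xi(F)$ with coefficients in $[-2,2]$ is first-order over the reals, and hence semialgebraic. By (F1), such a tuple can be selected as a semialgebraic function of the value of $\chi$. The selected tuples form a set of dimension at most $D$. Let $\Sigma$ be the union of these sets over the pieces. ∎

### B.2 Analyticity of the objective and local estimation

**Proof of Lemma 7.** We extend $V$ to complex parameters in two ways, and use whichever reaches further.

*Step 1: continuation in any environment.* Run the policy $\bar\theta$ until an independent time $T$ with $\mathbb P(T=t)=\gamma^{t-1}/H$. Let $G(\theta)$ be $R_T$ times one likelihood ratio for each coin flip. For coin $i$, the ratio is $\theta_i/\bar\theta_i$ for a head and $(1-\theta_i)/(1-\bar\theta_i)$ for a tail. Consider complex $\theta$ with

$$
|\theta_i-\bar\theta_i|^2\le\frac{\bar\theta_i(1-\bar\theta_i)}{2dH}\qquad\text{for all }i. \tag{8}
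$$

A coin with $\bar\theta_i\in\{0,1\}$ contributes the factor $1$. For any other coin, the ratio has mean squared modulus

$$
1+\frac{|\theta_i-\bar\theta_i|^2}{\bar\theta_i(1-\bar\theta_i)}\le1+\frac1{2dH}.
$$

There are at most $d$ flips per step, so

$$
\mathbb E|G(\theta)|^2\le\frac1H\sum_{t\ge1}\gamma^{t-1}e^{t/(2H)}\le5. \tag{9}
$$

The same estimate shows that $\mathbb EG=\sum_t\mathbb E[G;T=t]$ is a uniformly convergent series of polynomials on (8). It is thus a holomorphic extension of $V$, bounded by $3$.

*Step 2: continuation with $n$ latent states.* Vary one coordinate $u=\theta_i$ and fix the others in $[0,1]$. The chain $(X_t,S_t,A_t)$ has $k\le nN|\mathcal A|$ states. Restart it from its initial law with probability $1-\gamma$ at each step. The resulting chain has one closed class, and its stationary mean reward is $V$.

Each transition probability is affine in $u$ and nonnegative on $[0,1]$. It is therefore a nonnegative combination of $u$ and $1-u$. By (F3),

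$$
V=\frac{\sum_la_l\,u^l(1-u)^{k-1-l}}{\sum_lb_l\,u^l(1-u)^{k-1-l}},\qquad |a_l|\le b_l .
$$

Let $\bar u\in(0,1)$, and let $u$ be complex with $|u-\bar u|\le\bar u(1-\bar u)/(3k)$. Each monomial equals its value at $\bar u$ times a number within $e^{1/3}-1<1/2$ of $1$. The denominator keeps at least half of its real part, so $V$ is holomorphic and bounded by $3$ on this disc.

*Step 3: the partition.* Put $c=\min\{(2d)^{-1/2},(3N|\mathcal A|)^{-1}\}$ and

$$
\rho(u)=\max\big\{\sqrt{u(1-u)/H},\ u(1-u)/n\big\}.
$$

By Steps 1 and 2, in each coordinate separately, $V$ extends with bound $3$ to the disc of radius $c\rho(\bar u)$ around $\bar u$. We choose intervals whose length is at most $c\rho/2$, with $\rho$ evaluated at the midpoint.

By symmetry it suffices to partition $[0,1/2]$. There $\rho(u)\ge\frac12\max\{\sqrt{u/H},u/n\}$, so the following choices work.

- Below $\min\{1/2,n^2/H\}$, increase $\sqrt u$ in steps of $c/(8\sqrt H)$. This takes at most $C\min\{n,\sqrt H\}$ intervals.
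- Above that point, multiply $u$ by $1+c/(4n)$ at each step. This part is empty unless $n<\sqrt H$, and then takes at most $Cn\log(eH/n^2)$ intervals.

We shorten the last interval of each part if necessary. Both counts are at most $C\Lambda$.

*Step 4: estimation for general $n$.* Fix a product of intervals. Cauchy's estimates show that, in each coordinate, the Taylor polynomial of degree $k$ at the midpoint has error at most $3\cdot2^{-k}$. Chebyshev interpolation in that coordinate then has error at most $3(1+\ell_k)2^{-k}$.

Telescoping over the coordinates, the tensor-product interpolant has error at most $6d\,\ell_k^d2^{-k}$. By (F4), this is at most $\epsilon/2$ for some $k\le C\log(e/\epsilon)$.

Estimate $V$ at each of the $(k+1)^d$ nodes to accuracy $\epsilon/(2\ell_k^d)$ by averaging copies of $R_T$, and interpolate the estimates. By Hoeffding's inequality and a union bound, $C\epsilon^{-2}\log^{d+1}(e/\epsilon)\log(e/\delta)$ episodes suffice.

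*Step 5: estimation for $n\ge\sqrt H$.* Now $\rho(u)=\sqrt{u(1-u)/H}$. Let $\bar\theta$ be the center of the box, and let $\hat G$ be the average of $k$ independent copies of $G$. The torus centered at $\bar\theta$ whose radii are the side lengths of the box lies in the interior of (8).

By Cauchy's formula, the supremum of $|\hat G-\mathbb EG|$ on the box is at most $2^d$ times its average on this torus. By (9), the supremum has expectation at most $2^d\sqrt{5/k}$. Hence $k=C/\epsilon^2$ gives uniform error at most $\epsilon$ with probability at least $3/4$. The pointwise median of $C\log(e/\delta)$ independent repetitions has failure probability at most $\delta$. ∎

### B.3 Proof of Theorem 2

A grid cell is determined by the signs of at most $C\Lambda$ affine functions, one for each coordinate and interval endpoint. Apply (F2) to the Zariski closure of $\Sigma$. It shows that the number of classes is $J\le C\Lambda^D$.

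Consider round $l$ of Algorithm 1. The best remaining supremum can drop by more than $2\epsilon_l$ only if the estimate for the best class fails, or the estimates for at least half of the classes fail. By Markov's inequality, this has probability at most $3\delta_l$.

With probability at least $17/20$, the total drop is therefore at most $2\sum_l\epsilon_l\le\epsilon/2$. The last step loses at most another $\epsilon/2$, except with probability $1/10$. So the output is $\epsilon$-optimal in $\Pi_N$ with probability at least $3/4$.

At most $4J2^{-l}$ classes enter round $l$, and $U(\epsilon_l)\le C(16/9)^l\,l^{d+1}U(\epsilon)$. The total number of episodes is at most

$$
CJ\,U(\epsilon)\sum_{l\ge1}(8/9)^l\,l^{d+2}\le C\Lambda^DU(\epsilon). \qquad ∎
$$

For Remark 2, take as classes the products of intervals in the $N(|\mathcal A|-1)$ coins of $\phi$, one family for each allowed $\nu$. Lemma 7 applies with the other coins held fixed, and the elimination argument is unchanged.
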